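# Change Point Estimation for High-dimensional Linear Models: The Minimax Price of Distributional Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qi, Zhang and Liu (2022) locate a change point in an $s$-sparse linear model by combining the conditional mean with $K$ conditional quantiles. For i.i.d. covariates and errors and a jump of size $\kappa$, their error bound is $\kappa^{-2}$ observations, up to a logarithm. We determine how far this rate extends when the mean and quantile restrictions are kept but the distributions may vary with time. We assume independent observations, a change point away from the boundary, well-conditioned sub-Gaussian covariates, equally spaced quantile levels, Lipschitz conditional error densities bounded below at the central quantiles, and $\nu\in(1,2]$ conditional moments. Let $p\ge\max(n,s^3)$ and $\eta^2=s\log p/n\to0$, and measure the jump in the maximum norm. For $C\eta\le\kappa\le1$, the minimax error is of order $\kappa^{-2}$. For $\kappa\le c\eta$, it is of order

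$$
\frac1{\kappa^2}+\frac{(s\log p)^2}{n\kappa^2}+\min\Big\{\frac{(s\log p)^{5/2}}{Kn^{3/2}\kappa^3},\ \kappa^{-\nu/(\nu-1)}\Big\},
$$

whenever this quantity is at most a small multiple of $n/\log p$. The error can therefore fall by a power of $n$ when the jump grows by a constant factor, and the choice between mean and quantiles affects the rate. The second term already arises with i.i.d. errors and one undetectable episode of covariate drift. A polynomial-time estimator, tuned with the parameters of the model class, attains these rates.

## 1 Introduction

Long records with many covariates are seldom homogeneous. Regression coefficients may change, and so may the correlations among the covariates and the shape of the errors. These changes need not happen at the same time. In this paper we ask how accurately a change in the coefficients can be located when the other features of the distribution are free to move.

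Specifically, let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be independent, with

$$
Y_i=X_i^\top\beta_i+\epsilon_i,\qquad \beta_i=\beta^{(1)}\mathbf 1\{i\le k_1\}+\beta^{(2)}\mathbf 1\{i>k_1\},\tag{1.1}
$$

where $\beta^{(1)}$ and $\beta^{(2)}$ are $s$-sparse. Write $\Delta=\beta^{(1)}-\beta^{(2)}$. The tail-adaptive method of Liu et al. (2022) is built on two restrictions, one on the conditional mean and one on $K$ conditional quantiles:

$$
\mathbb E(Y_i\mid X_i)=X_i^\top\beta_i,\qquad Q_{\tau_\ell}(Y_i\mid X_i)=b_\ell+X_i^\top\beta_i,\quad \ell=1,\dots,K.\tag{1.2}
$$

Their theory assumes i.i.d. covariates, i.i.d. errors independent of the covariates, and $s^3\log^3(pn)=o(n)$, among other conditions. For identity covariance and a fixed aggregation parameter $s_0$, their Theorem 3.3 bounds the error in $k_1$ by a multiple of $\log(pn)/\|\Delta\|_\infty^2$.

That theorem only requires $\|\Delta\|_\infty\gg\sqrt{\log(pn)/n}$. The jump may thus be much smaller than the error with which either coefficient vector can be estimated. Since (1.2) makes sense without identical distributions, it is natural to ask whether such small jumps can be located at the same rate from (1.2) alone.

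### 1.1 Contribution

We answer this question under Assumptions A–D and the scaling (3.1) of Section 3.1. Suppose that $\|\Delta\|_\infty\ge\kappa$ and that the errors have $\nu\in(1,2]$ conditional moments. Put $L=\log p$, $\eta=\sqrt{sL/n}$, and

$$
r_X=sL\Big(\frac\eta\kappa\Big)^2,\qquad r_Q=\frac{sL}{K}\Big(\frac\eta\kappa\Big)^3,\qquad r_M=\kappa^{-\nu/(\nu-1)}.
$$

For $t\ge1$, define

$$
r(t)=t\kappa^{-2}+r_X+\min(r_Q,\,t\,r_M),\qquad r=r(1).\tag{1.3}
$$

We prove that the minimax expected error is of order $\kappa^{-2}$ when $C_0\eta\le\kappa\le1$. It is of order $r$ when $\kappa\le c_0\eta$ and $r(L)\le c_1n$. The bounds match up to constants and have three consequences.

First, the rate has an abrupt transition. If $sL=n^{3/4}$, the minimax error is at least of order $n^{3/4}$ at $\kappa=c_0\eta$, and is of order $n^{1/4}$ at $\kappa=C_0\eta$. This happens even with i.i.d. errors independent of the covariates.

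Second, the two restrictions in (1.2) have different costs. Quantiles are insensitive to tails but incur the cubic term $r_Q$. The mean avoids that term but incurs $r_M$. Either can be polynomially better when $\nu<2$. In some regimes, consistent estimation is impossible from the median alone and becomes possible once the mean restriction is added, although the variance may be infinite.

Third, we find the exact sparsity limit for the rate $\kappa^{-2}$. When $s\to\infty$, it holds down to jumps of order $\sqrt{L/n}$ if and only if $sL=O(\sqrt n)$ and, for $\nu<2$, also $s^5L^4=O(K^2n^2)$.

The mechanism is as follows. The data determine the coefficients only up to an error $\eta$ in an unknown sparse direction. On an interval of length $m$, a correlation $a$ between that direction and one covariate goes unnoticed if $ma^2\lesssim sL$. Together, these two effects imitate a jump of size $a\eta$, which gives $r_X$. For quantiles, it suffices to alter the error density by $a$ on $K$ intervals of width $a$. This costs $Ka^3$ instead of $a^2$, and gives $r_Q$.

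### 1.2 Related literature

For i.i.d. Gaussian data, Rinaldo et al. (2021) and Cho, Kley and Li (2025) give localization lower bounds of order $\|\Delta\|_\infty^{-2}$. Xu et al. (2024) obtain the rate $\|\Delta\|_2^{-2}$ under temporal dependence, for jumps exceeding the estimation error of the coefficients. Lee et al. (2018) study change points in high-dimensional quantile regression.

The closest upper bounds, besides that of Liu et al. (2022), come from covariance scanning. For i.i.d. Gaussian data with identity covariance and bounded response variance, Cho and Li (2025) obtain $\|\Delta\|_\infty^{-2}$ up to a logarithm, without sparse coefficients. Cho and Li (2026) extend this to heavy tails, where the exponent in $r_M$ appears. Both papers assume i.i.d. covariates. Theorem 3.2 shows that no method can retain such guarantees without an assumption of this kind. We know of no earlier localization bound containing $r_X$ or $r_Q$.

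Our lower bounds use sparse mixtures, as in Ingster et al. (2010). Perturbing the coefficients and the design covariance in the same hidden direction is an idea of Cai and Guo (2017), who applied it to confidence intervals. We place the two perturbations on different time scales. The tail modification behind $r_M$ is of the type used by Devroye et al. (2016).

Our estimator uses composite quantile scores (Zou and Yuan, 2008), penalized quantile regression (Belloni and Chernozhukov, 2011), and a kernel Hessian (Powell, 1991). It debiases a pilot estimator, as in Zhang and Zhang (2014), Javanmard and Montanari (2014), and Zhao et al. (2014). Here the Hessian varies with time and its inverse need not be sparse. We handle this by thresholding each term of a stochastic Neumann series. Such series, without thresholding, are used in optimization by Agarwal et al. (2017).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary materials.

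**Notations.** We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, TV for total variation distance, and $\rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\})$ for the check loss. Put $\tilde X_i=(1,X_i^\top)^\top$ and $\tau_\ell=\ell/(K+1)$. Positive constants depend only on the fixed quantities $(M,q_0,\nu)$ of Section 3.1. The constants $c$ and $C$ may change between occurrences.

## 2 Methodology

The procedure uses $(s,\kappa,K,\nu,M,q_0)$. Its tuning constants $C_\lambda,C_0,C_1,C_2,C_3,\gamma,\zeta$ are fixed in the proofs.

### 2.1 Pilot estimation

We assume $q_0n\le k_1\le(1-q_0)n$. Let $n_0=\lfloor q_0n/2\rfloor$. Divide the first $2n_0$ observations into equal blocks $I_1^-,I_2^-$, and the last $2n_0$ into equal blocks $I_1^+,I_2^+$.

Call the jump *large* if $\kappa\ge C_0\eta$, and *small* otherwise. For a large jump, set $J=1$. For a small jump, set

$$
w=\zeta\kappa/\eta,\qquad J=\min\{\lceil K/2\rceil,\lfloor1/w\rfloor\},
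$$

where $\zeta\le1/C_0$. At least $\lceil K/2\rceil$ levels lie in $[1/4,3/4]$, so we can select $J$ of these that are at least $1/(8J)$ apart. In the construction and analysis of the estimator, the selected levels and their intercepts are renumbered $1,\dots,J$.

With $\lambda_0=C_\lambda\sqrt{L/n}$, compute

$$
\hat\vartheta_\ell^\pm\in\arg\min_{\vartheta\in\mathbb R^{p+1}}\Big\{\frac1{n_0}\sum_{i\in I_1^\pm}\rho_{\tau_\ell}(Y_i-\tilde X_i^\top\vartheta)+\lambda_0\|\vartheta\|_1\Big\}.\tag{2.1}
$$

Let $\hat b_\ell$ be the intercept of $\hat\vartheta_\ell^-$, let $\hat\beta$ be the slope of $\hat\vartheta_1^-$, and put $\hat D=\|\hat\vartheta_1^--\hat\vartheta_1^+\|_2$.

### 2.2 Debiasing on a short interval

Suppose that the jump is small. Given an interval $I$ of $m$ observations and a confidence parameter $t\ge1$, we choose one of two scores.

**Quantile score, used when $r_Q\le t\,r_M$.** Let $e_\ell$ be the $\ell$-th coordinate vector of $\mathbb R^J$. Define

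$$
V_{i\ell}=(X_i^\top,\sqrt J e_\ell^\top)^\top,\qquad \hat\theta=(\hat\beta^\top,\hat b_1/\sqrt J,\dots,\hat b_J/\sqrt J)^\top,
$$

$$
g_i=\frac1J\sum_{\ell=1}^JV_{i\ell}\big(\tau_\ell-\mathbf 1\{Y_i\le V_{i\ell}^\top\hat\theta\}\big),\qquad
A_i=\frac1{2Jw}\sum_{\ell=1}^JV_{i\ell}V_{i\ell}^\top\mathbf 1\{|Y_i-V_{i\ell}^\top\hat\theta|\le w\}.
$$

Put $\lambda=C_3\sqrt{L/(mJw)}$. The threshold vector $\Lambda$ has its first $p$ entries equal to $\lambda$ and its last $J$ entries equal to $\sqrt J\lambda$.

**Mean score, used otherwise.** Let $\psi_T$ clip its argument to $[-T,T]$, where $T=(\zeta\kappa)^{-1/(\nu-1)}$. Define

$$
\hat\theta=\hat\beta,\qquad g_i=X_i\psi_T(Y_i-X_i^\top\hat\beta),\qquad A_i=X_iX_i^\top.
$$

All entries of $\Lambda$ now equal $\lambda=C_3\sqrt{L/m}$.

For either score, let $H=\lfloor\sqrt{m/2}\rfloor$ and take disjoint blocks $B_1,\dots,B_H\subset I$ with $|B_h|=\lfloor m/(2h^2)\rfloor$. Let $\hat g_h$ and $\hat A_h$ be the averages over $B_h$. To estimate coordinate $j$, let $v_1$ be the $j$-th coordinate vector, and compute

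$$
v_{h+1}=\operatorname{soft}\big(v_h-\gamma\hat A_hv_h;\ h^2\|v_h\|_2\Lambda\big),\qquad
\tilde\beta_j(I,t)=\hat\beta_j+\gamma\sum_{h=1}^Hv_h^\top\hat g_h.\tag{2.2}
$$

Here $\operatorname{soft}(x;y)=\operatorname{sign}(x)(|x|-y)_+$ acts coordinatewise. Each block removes part of the bias left by the preceding blocks, so the blocks need not share a population Hessian.

### 2.3 Constructing the change point estimator

**Step 1.** Set $m=\lceil C_2\kappa^{-2}\rceil$ for a large jump and $m=\lceil C_2r(4)\rceil$ for a small jump. Divide $\{2n_0+1,\dots,n-2n_0\}$ into $N$ consecutive windows of length $m$, discarding the final remainder.

**Step 2.** If the jump is large or $\hat D\ge C_1\eta$, label each window $-$ or $+$ according to whether $\hat\vartheta_1^-$ or $\hat\vartheta_1^+$ has the smaller total $\rho_{\tau_1}$ loss on it.

**Step 3.** Otherwise, compute $\tilde\beta_j^\pm=\tilde\beta_j(I_2^\pm,2L)$ for all $j\le p$, and let $\hat\jmath$ maximize $|\tilde\beta_j^--\tilde\beta_j^+|$. Label a window $I$ according to whether $\tilde\beta_{\hat\jmath}(I,4)$ is closer to $\tilde\beta_{\hat\jmath}^-$ or to $\tilde\beta_{\hat\jmath}^+$.

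**Step 4.** Choose $\hat z\in\{0,\dots,N\}$ to minimize the number of $+$ labels among the first $z$ windows plus the number of $-$ labels among the others. Return $\hat k=2n_0+m\hat z$.

The procedure consists of linear programs and polynomially many arithmetic operations.

## 3 Theoretical results

### 3.1 Basic assumptions

Fix $q_0\in(0,1/2)$, $\nu\in(1,2]$, and a constant $M$ exceeding a sufficiently large numerical value.

**Assumption A (Design).** For every $i$ and every unit vector $v\in\mathbb R^{p+1}$, $\|v^\top\tilde X_i\|_{\psi_2}\le M$ and $\mathbb E(v^\top\tilde X_i)^2\ge1/M$.

**Assumption B (Conditional quantiles).** Given $X_i=x$, the error $\epsilon_i$ has distribution function $F_i(\cdot\mid x)$ and an $M$-Lipschitz density $f_i(\cdot\mid x)\le M$. There are unknown $b_1,\dots,b_K$ such that $F_i(b_\ell\mid x)=\tau_\ell$ for all $i,x,\ell$. Moreover, $f_i(b_\ell\mid x)\ge1/M$ whenever $\tau_\ell\in[1/4,3/4]$.

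**Assumption C (Conditional mean).** $\mathbb E(\epsilon_i\mid X_i)=0$ and $\mathbb E(|\epsilon_i|^\nu\mid X_i)\le M$.

**Assumption D (Parameter space).** Both coefficient vectors are $s$-sparse, $\|\Delta\|_\infty\ge\kappa$, and $q_0n\le k_1\le(1-q_0)n$.

We also allow Assumption C to be omitted. We record this case by writing $\nu=1$ and $r_M=\infty$. Throughout, $n$ is sufficiently large along a sequence with

$$
s\ge2,\qquad p\ge\max(n,s^3),\qquad sL/n\to0.\tag{3.1}
$$

Both $K\ge1$ and $\kappa\in(0,1]$ may depend on $n$. Let $\mathcal P$ be the class of laws of independent observations from (1.1) satisfying the assumptions, and put

$$
\mathcal R(\kappa)=\inf_{\check k}\sup_{P\in\mathcal P}\mathbb E_P|\check k-k_1|.
$$

Assumption B is a conditional version of the density assumption of Liu et al. (2022). Assumption A covers Gaussian designs, whereas they assume bounded coordinates; neither design condition implies the other. For fixed $s_0$, their $(s_0,2)$-norm is equivalent to the maximum norm.

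### 3.2 Change point estimation

**Theorem 3.1.** *There are tuning constants and constants $c_1,C>0$ for which the estimator of Section 2 satisfies the following bounds, uniformly over $\mathcal P$.*

1. *If $\kappa\ge C_0\eta$, then $\mathbb E|\hat k-k_1|\le C\kappa^{-2}$.*
2. *If $\kappa<C_0\eta$ and $r(L)\le c_1n$, then $\mathbb E|\hat k-k_1|\le Cr$.*

Since $r(L)\le Lr$, the condition $r(L)\le c_1n$ holds whenever $r\le c_1n/L$.

### 3.3 Lower bounds

Consider a law $P_0\in\mathcal P$ with change point $k_0$, and finitely many laws $P_u\in\mathcal P$ with change point $k_0+m$. We call this an *$m$-separated family* and write $\bar P$ for the average of the $P_u$. Every estimator satisfies

$$
P_0(|\check k-k_1|\ge m/2)+\max_uP_u(|\check k-k_1|\ge m/2)\ge1-\mathrm{TV}(P_0,\bar P).\tag{3.2}
$$

The next two theorems hold for a sufficiently small constant $c_0>0$. In both, only one coefficient changes.

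**Theorem 3.2 (Covariate drift).** *If $\kappa\le c_0\eta$, there is an $m$-separated family with $m\ge c\min(n,r_X)$ and $\mathrm{TV}(P_0,\bar P)\to0$. Under each law, the errors are i.i.d. and independent of the covariates. Under $P_0$, the covariates are i.i.d. with identity covariance. Under $P_u$, they have that same distribution except on one interval of length $m$, where their covariance differs from the identity by $O(\kappa/\eta)$ in operator norm.*

**Remark 3.1.** No test can detect this drift. An estimator whose error is $o_P(m)$ under the i.i.d. law $P_0$ errs by at least $m/2$ under some $P_u$, with probability tending to one. Also, a confidence set with coverage $1-\alpha$ over $\mathcal P$ contains both $k_0$ and $k_0+m$ with $P_0$-probability at least $1-2\alpha-o(1)$. It must therefore be long even when there is no drift.

**Theorem 3.3 (Error drift).** *If $\eta^2\le\kappa\le c_0\eta/K$, there is an $m$-separated family with $m\ge c\min(n,r_Q,r_M)$ and $\mathrm{TV}(P_0,\bar P)\le1/4+o(1)$. Under each law, the covariates are i.i.d. with identity covariance. Outside one interval of length $m$, the errors are i.i.d. and independent of the covariates.*

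### 3.4 The minimax rate

**Theorem 3.4.** *If $C_0\eta\le\kappa\le1$, then $\mathcal R(\kappa)\asymp\kappa^{-2}$. If $\kappa\le c_0\eta$, then $\mathcal R(\kappa)\ge c\min(n,r)$. If in addition $r(L)\le c_1n$, then*

$$
\mathcal R(\kappa)\asymp\kappa^{-2}+r_X+\min(r_Q,r_M).
$$

**Corollary 3.1.** *Suppose that $s\to\infty$. There is a constant $C'$ such that $\mathcal R(\kappa)=O(\kappa^{-2})$ uniformly over $C'\sqrt{L/n}\le\kappa\le1$ if and only if*

$$
sL=O(\sqrt n)\qquad\text{and, when }\nu<2,\qquad s^5L^4=O(K^2n^2).\tag{3.3}
$$

The sparsity assumption of Liu et al. (2022) implies (3.3). In their sparsity range, and under our design condition, the rate $\kappa^{-2}$ is thus attainable without a logarithmic factor, identical distributions or error moments.

**Remark 3.2.** Let $K=1$, $\nu=9/5$, $sL\asymp\sqrt n$, and $\kappa=n^{-x}$, with $p$ polynomial in $n$. Theorem 3.4 gives the following rates.

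| Range of $x$ | Order of $\mathcal R(\kappa)$ | Leading term |
|---|---|---|
| $0<x<1/4$ | $n^{2x}$ | $\kappa^{-2}$ |
| $1/4<x\le1/3$ | $n^{3x-1/4}$ | $r_Q$ |
| $1/3\le x<4/9$ | $n^{9x/4}$ | $r_M$ |
| $x\ge4/9$ | $n$ | trivial bound |

Without the mean restriction, the risk is already of order $n$ for $x\ge5/12$. Without the quantile restriction, it is at least of order $\min(n,n^{9x/4})$ for every $x>0$; see the end of Section B.3. Both restrictions are therefore needed to obtain the table.

## 4 Summary

We have found the minimax rate for locating a sparse regression change from mean and quantile restrictions when distributions vary with time. Jumps above the estimation error of the coefficients can be located at the classical rate. Smaller jumps incur a cost for covariate drift, together with the smaller of a quantile cost and a tail cost.

We have not determined the risk inside the window $c_0\eta<\kappa<C_0\eta$. For $\kappa\le c_0\eta$ and $r(L)>c_1n$, our bounds place it between $cn/L$ and $n$ but need not match. Our estimator also uses the parameters of the class, and we have not studied adaptation to them.

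## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

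Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* 113.

Liu, B., Qi, Z., Zhang, X. and Liu, Y. (2022). Change point detection for high-dimensional linear models: a general tail-adaptive approach. arXiv:2207.11532.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics.* Cambridge University Press.

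Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *AISTATS.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhao, T., Kolar, M. and Liu, H. (2014). A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36.

# Supplementary Materials

Section A states four lemmas. Section B proves the main results, and Section C proves the lemmas.

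## A Useful lemmas

**Lemma A.1 (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).** *Let $U_1,\dots,U_N$ be independent, with $\mathbb E|U_i|^k\le k!\,\sigma^2b^{k-2}$ for all integers $k\ge2$. With probability at least $1-2e^{-x}$, their average differs from its expectation by at most $C(\sigma\sqrt{x/N}+bx/N)$.*

For a level $\tau_\ell\in[1/4,3/4]$ and $d\in\mathbb R^{p+1}$, define the excess loss

$$
Q_i(d)=\mathbb E\big[\rho_{\tau_\ell}(\epsilon_i-b_\ell-\tilde X_i^\top d)-\rho_{\tau_\ell}(\epsilon_i-b_\ell)\big].
$$

**Lemma A.2 (Pilot estimators).** *We have*

$$
c\min(\|d\|_2^2,\|d\|_2)\le Q_i(d)\le C\|d\|_2^2.\tag{A.1}
$$

*For suitable constants $C_\lambda$ and $C_*$, each estimator in (2.1) has $\ell_2$ error at most $C_*\eta$ and $\ell_1$ error at most $C_*\sqrt s\,\eta$, with probability at least $1-p^{-3}$. Its target is $(b_\ell,\beta^{(1)})$ or $(b_\ell,\beta^{(2)})$, according to the block.*

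Let $\mathcal E$ be the event that these bounds hold for all $2J$ estimators. If the jump is small and $r(L)\le\zeta^2n$, then

$$
J\le\sqrt s,\qquad \eta\le w\le1/J,\tag{A.2}
$$

because $1/w=\zeta^{-1}\sqrt{sL/(n\kappa^2)}$ and $\eta/w=\zeta^{-1}\sqrt{r_X/n}$.

**Lemma A.3 (Debiasing).** *Given $C_0$ and $C_1$, there are $\gamma,C_3,\zeta$ such that the following holds for every sufficiently large $C_2$. Suppose that the jump is small and $r(L)\le\zeta^2n$. Condition on pilot data for which $\mathcal E$ holds and $\hat D<C_1\eta$. Let $t\ge1$, and let $I$ be an interval of $m\ge C_2r(t)$ observations outside $I_1^-\cup I_1^+$ on which $\beta_i$ equals a fixed vector $\beta$. Then, for every $j$,*

$$
\mathbb P\big(|\tilde\beta_j(I,t)-\beta_j|>\kappa/16\big)\le4e^{-t}+4p^{-3}.
$$

For the lower bounds, write $X_i=(\xi_i,Z_i)$, where $\xi_i$ is a uniform random sign and $Z_i\in\mathbb R^{p-1}$. Take $s-1$ disjoint groups of $\lfloor(p-1)/(s-1)\rfloor$ coordinates of $Z_i$. Let $u$ range over the unit vectors that equal $(s-1)^{-1/2}$ at one coordinate of each group and vanish elsewhere. Put $W_i=u^\top Z_i$.

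**Lemma A.4 (A hidden direction).** *Let the observations be independent under $P_0$ and under each $P_u$. Under $P_u$, suppose that $(\xi_i,Y_i,W_i)$ has a law $\mu_i$ not depending on $u$, and that the component of $Z_i$ orthogonal to $u$ is standard Gaussian and independent of this triple. Under $P_0$, suppose that $(\xi_i,Y_i)$ has the corresponding marginal law $\mu_i'$ and is independent of $Z_i\sim N(0,I)$. Put $\chi_i^2=\chi^2\big(\mu_i\,\|\,\mu_i'\otimes N(0,1)\big)$. If $\sum_i\chi_i^2\le sL/12$, then $\mathrm{TV}(P_0,\bar P)\to0$.*

## B Proof of main results

### B.1 Proof of Theorem 3.1

Take $C_1\ge2C_*$ sufficiently large and set $C_0=C_1+2C_*$. Choose $\gamma,C_3,\zeta$ by Lemma A.3, then take $C_2$ sufficiently large, and put $c_1=\min\{\zeta^2,q_0/(8C_2)\}$. In both parts of the theorem $J\le\sqrt s$, so $\mathbb P(\mathcal E^c)\le2/p$.

Call a window *pure* if it lies on one side of $k_1$. We first show that, outside an event of probability $C/p$ determined by the four end blocks, each pure window is mislabeled with conditional probability at most $0.1$.

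**Step 1: Labels obtained from the check loss.** On $\mathcal E$, $|\hat D-\|\Delta\|_2|\le2C_*\eta$. A large jump therefore implies $\hat D\ge C_1\eta$. Whenever $\hat D\ge C_1\eta$, we also have $\hat D\ge\|\Delta\|_2/2\ge\kappa/2$.

On a pure window, the correct pilot is within $C_*\eta$ of the true parameter, and the other pilot is at distance at least $\hat D/2$. By (A.1), for large $C_1$, the expected difference between their losses is at least $c\min(\hat D^2,\hat D)$ per observation. Its variance is at most $C\hat D^2$, since the check loss is 1-Lipschitz. Chebyshev's inequality bounds the mislabeling probability by

$$
\frac{C\max(\hat D^{-2},1)}m\le\frac C{m\kappa^2}\le0.1.
$$

**Step 2: Labels obtained by debiasing.** Suppose that the jump is small and $\hat D<C_1\eta$. We have $C_2r(2L)\le2C_2c_1n\le n_0$. By Lemma A.3, all $2p$ estimates $\tilde\beta_j^\pm$ have error at most $\kappa/16$, except with probability $16/p$. On this event,

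$$
|\tilde\beta_{\hat\jmath}^--\tilde\beta_{\hat\jmath}^+|\ge7\kappa/8.
$$

A pure window is then labeled correctly whenever its own estimate has error at most $\kappa/16$. The window is independent of $\hat\jmath$, so Lemma A.3 bounds the mislabeling probability by $4e^{-4}+4p^{-3}\le0.1$.

**Step 3: Combining the labels.** Given the end blocks, the labels are independent. Put $z^*=\lfloor(k_1-2n_0)/m\rfloor$. If $|\hat z-z^*|=z\ge1$, at least half of the $z$ windows between these two splits have labels that disagree with the split $z^*$. At most one window is impure. Hence the number $S$ of mislabeled pure windows among them is at least $z/2-1$.

For each of the two possible values of $\hat z$, Markov's inequality gives

$$
\mathbb P(S\ge z/2-1)\le9^{1-z/2}\,\mathbb E9^S\le9^{1-z/2}(1.8)^z=9(0.6)^z.
$$

Thus the conditional expectation of $|\hat k-k_1|\le m(|\hat z-z^*|+1)$ is at most $Cm$. The exceptional event contributes at most $Cn/p\le C$. Since $r(4)\le4r$, both claims follow. ∎

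### B.2 Proof of Theorem 3.2

Let $F_0$ and $f_0$ be the standard logistic distribution function and density, so that $|f_0'|\le f_0$. Set

$$
\delta=c_\delta\eta,\qquad a=\kappa/\delta,\qquad k_0=\lceil q_0n\rceil,\qquad I=\{k_0+1,\dots,k_0+m\}.
$$

Here $c_\delta\le1/4$ is a small numerical constant, and $m\le(1-2q_0)n/2$ is chosen below. We take $c_0$ much smaller than $c_\delta$, so that $a$ is below any required numerical constant. In particular, $\kappa\le\delta$.

Let $\bar f(y)=\mathbb Ef_0(y-\delta W)$ for $W\sim N(0,1)$, with distribution function $\bar F$. Since $\log f_0$ is 1-Lipschitz,

$$
e^{-\delta}\le\mathbb Ee^{-\delta|W|}\le\bar f/f_0\le\mathbb Ee^{\delta|W|}\le e^{2\delta}.\tag{B.1}
$$

Let $b_\ell$ and $\bar b_\ell$ be the $\tau_\ell$-quantiles of $F_0$ and $\bar F$. The log-odds of $F_0(y)$ equal $y$. By (B.1), those of $\bar F(y)$ differ from $y$ by at most $3\delta$. Hence

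$$
|\bar b_\ell-b_\ell|\le3\delta.\tag{B.2}
$$

**Step 1: Construction.** Let $\xi_i$, $Z_i^0\sim N(0,I)$ and the errors be mutually independent.

- Under $P_0$, take $Z_i=Z_i^0$, error density $\bar f$, coefficients $\beta^{(1)}=0$ and $\beta^{(2)}=(\kappa,0)$, and change point $k_0$.
- Under $P_u$, take $Z_i=Z_i^0+a\xi_iu\,\mathbf 1\{i\in I\}$, error density $f_0$, coefficients $\beta^{(1)}=(0,\delta u)$ and $\beta^{(2)}=(\kappa,\delta u)$, and change point $k_0+m$.

The covariates are centered and uniformly sub-Gaussian. Their covariance differs from the identity by at most $2a$ in operator norm. Both error laws are symmetric, with bounded second moments and bounded Lipschitz densities. Together with (B.1) and (B.2), this shows that all the laws belong to $\mathcal P$.

For $i\in I$, under $P_u$,

$$
Y_i=\delta W_i+\epsilon_i=\kappa\xi_i+\delta u^\top Z_i^0+\epsilon_i.
$$

Thus $(\xi_i,Y_i)$ has the same law as under $P_0$. This also holds outside $I$, so the family has the structure required by Lemma A.4.

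**Step 2: The divergences.** Outside $I$, the likelihood ratio defining $\chi_i^2$ is $f_0(y-\delta W)/\bar f(y)$, with $y=Y_i$ or $y=Y_i-\kappa\xi_i$. By (B.1), its logarithm is at most $\delta(|W|+2)$ in absolute value. Inside $I$, the ratio is

$$
e^{a\xi W-a^2/2}\,\frac{f_0(Y-\delta W)}{\bar f(Y-\kappa\xi)},
$$

and the corresponding bound is $(a+\delta)(|W|+3)$. Under the reference measure, $W$ is standard normal. Using $|e^x-1|\le|x|e^{|x|}$, we obtain

$$
\sum_i\chi_i^2\le C(n\delta^2+ma^2)=C\Big(c_\delta^2+\frac{m}{c_\delta^2r_X}\Big)sL.
$$

Choose $c_\delta$ small, and then $m=\lfloor c\min(n,r_X)\rfloor$ with $c$ small. The sum is at most $sL/12$, and $m\to\infty$ because $r_X\ge sL$. Lemma A.4 completes the proof. ∎

### B.3 Proof of Theorem 3.3

We keep the notation of Section B.2, but now $Z_i=Z_i^0$ for all $i$. The conditions on $\kappa$ imply $10\delta\le a\le1/K$.

**Step 1: The laws $P_u$.** Fix a smooth odd function $\varphi$ supported in $[-1,1]$, with $\varphi(y)=y$ for $|y|\le1/2$. Let $S(W)=\operatorname{sign}(W)\mathbf 1\{|W|\le1\}$. Then $\mathbb ES(W)=0$ and $\mu:=\mathbb E[WS(W)]>0$. For $\xi=\pm1$, define

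$$
a_{\ell\xi}=\frac{\bar F(\bar b_\ell+\kappa\xi)-\tau_\ell}{\delta\mu},\qquad
G_\xi(y)=\sum_{\ell=1}^Ka_{\ell\xi}\,a\,\varphi\Big(\frac{y-b_\ell}a\Big).
$$

By (B.1) and (B.2), $|a_{\ell\xi}|\le Caf_0(b_\ell)$. Since $f_0\le1/4$, consecutive $b_\ell$ are at least $4/(K+1)\ge2a$ apart. The supports of the summands therefore have disjoint interiors. With $\mathcal B=\bigcup_\ell[b_\ell-a,b_\ell+a]$, we have

$$
G_\xi(b_\ell)=0,\qquad \int G_\xi=0,\qquad |G_\xi'|\le Caf_0\mathbf 1_{\mathcal B}\le f_0/2,\qquad |G_\xi''|\le C,\tag{B.3}
$$

where the constants are numerical.

Under $P_u$, use the coefficients and change point of Section B.2. Outside $I$, the errors have density $f_0$ and are independent of the covariates. Inside $I$, set

$$
F_i(y\mid X_i)=F_0(y)+S(W_i)G_{\xi_i}(y).
$$

By (B.3), this is a distribution function with quantiles $b_\ell$ and mean zero. Its density is Lipschitz and lies between $f_0/2$ and $3f_0/2$. Hence $P_u\in\mathcal P$.

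**Step 2: The marginal law.** Let $P_0'$ give each $(\xi_i,Y_i)$ its law under $P_u$, with $Z_i$ independent of it. For $i\in I$, the distribution function of $Y_i$ given $\xi_i=\xi$ is

$$
\bar F_\xi(y)=\bar F(y)+\mathbb E[S(W)G_\xi(y-\delta W)].
$$

Take $y=\bar b_\ell+\kappa\xi$. For $|W|\le1$, (B.2) gives $|y-\delta W-b_\ell|\le5\delta\le a/2$. Therefore $G_\xi(y-\delta W)=a_{\ell\xi}(y-\delta W-b_\ell)$, and

$$
\bar F_\xi(\bar b_\ell+\kappa\xi)=\bar F(\bar b_\ell+\kappa\xi)-a_{\ell\xi}\delta\mu=\tau_\ell.\tag{B.4}
$$

The density $\bar f_\xi$ is Lipschitz and lies between $\bar f/2$ and $3\bar f/2$. Thus $P_0'$ satisfies Assumptions A, B and D with intercepts $\bar b_\ell$, coefficients $0$ and $(\kappa,0)$, and change point $k_0$.

**Step 3: The divergences.** Outside $I$, $\chi_i^2\le C\delta^2$ as before. Inside $I$, put

$$
q_\xi(y\mid W)=f_0(y-\delta W)+S(W)G_\xi'(y-\delta W).
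$$

Its mean over $W$ is $\bar f_\xi(y)$. A variance is at most the mean squared deviation from any constant, so

$$
\begin{aligned}
\chi_i^2&\le2\max_\xi\int\frac{\mathbb E\{q_\xi(y\mid W)-\bar f(y)\}^2}{\bar f(y)}\,dy\\
&\le C\delta^2+C\max_\xi\int\frac{(G_\xi')^2}{f_0}\le C(\delta^2+Ka^3).
\end{aligned}
$$

Here we used (B.1), (B.3), and the fact that $S(W)=0$ for $|W|>1$. Since $Ka^3=sL/(c_\delta^3r_Q)$, the choice $m=\lfloor c\min(n,r_Q,r_M)\rfloor$ gives $\sum_i\chi_i^2\le sL/12$ for small $c_\delta$ and $c$. Each of the three quantities in the minimum tends to infinity. By Lemma A.4, $\mathrm{TV}(P_0',\bar P)\to0$. If $\nu=1$, take $P_0=P_0'$.

**Step 4: Restoring the mean.** Suppose that $\nu>1$. Under $P_0'$, the error $Y_i-\kappa\xi_i$ has conditional mean $-\kappa\xi_i$ for $i\in I$. Put $\pi=1/r_M$, so that $\pi\le\kappa^2=o(1/K)$. Fix a smooth probability density $\omega$ supported in $[0,1]$. When $\xi_i=1$, add

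$$
\pi\{\omega(y-\bar b_K-\kappa/\pi)-\omega(y-\bar b_K)\}
$$

to the error density. When $\xi_i=-1$, make the reflected modification to the left of $\bar b_1$.

The original density is at least $c/K$ where mass is removed, so the result is a density. Its mean is zero. Its $K$ quantiles, and its values at those quantiles, are unchanged. Its supremum and Lipschitz constant increase by $o(1)$. Since $b_K=\log K$ and $\pi(\kappa/\pi)^\nu=1$, its $\nu$-th absolute moment increases by at most

$$
C\pi\{(\log K+2)^2+(\kappa/\pi)^\nu\}\le C.
$$

The resulting law $P_0$ belongs to $\mathcal P$, and $\mathrm{TV}(P_0,P_0')\le m\pi\le1/4$. This proves the theorem. ∎

For the last claim of Remark 3.2, take $\delta=0$, $G_\xi=0$ and $K=1$, so that $P_u=P_0'$. Apply Step 4 with $m=\lfloor c\min(n,r_M)\rfloor$. For small $\kappa$, this gives two laws satisfying Assumptions A, C and D, with change points $m$ apart and total variation at most $1/4$.

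### B.4 Proofs of Theorem 3.4 and Corollary 3.1

First take i.i.d. covariates $(\xi_i,Z_i^0)$, independent logistic errors, and coefficients $0$ and $(\kappa,0)$. Compare the change points $k_0$ and $k_0+m$, where $m=\lceil\min(\kappa^{-2},cn)\rceil$. The Kullback–Leibler divergence is at most $m(e^\kappa-1)^2\le6$. The inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6) and (3.2) give

$$
\mathcal R(\kappa)\ge c\min(n,\kappa^{-2}).
$$

Together with Theorem 3.1, this settles the case $\kappa\ge C_0\eta$.

Now let $\kappa\le c_0\eta$. Theorem 3.2 gives $\mathcal R(\kappa)\ge c\min(n,r_X)$. If $\kappa<\eta^2$, then $r_X>n$. If $\kappa>c_0\eta/K$, then $r_Q<r_X/c_0$. In the remaining case, Theorem 3.3 applies. Hence $\mathcal R(\kappa)\ge c\min(n,r_Q,r_M)$ in all cases. The three lower bounds give $\mathcal R(\kappa)\ge c\min(n,r)$, and Theorem 3.1 supplies the upper bound.

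For the corollary, observe that

$$
\kappa^2r_X=\frac{(sL)^2}n,\qquad \kappa^2r_Q=\frac{s^{5/2}L^2}{Kn}\cdot\frac{\sqrt{L/n}}\kappa,
$$

and that $r_M=\kappa^{-2}$ when $\nu=2$. Under (3.3), $r=O(\kappa^{-2})$ uniformly over $\kappa\ge\sqrt{L/n}$. Thus $r(L)\le c_1n$ for $\kappa\ge C'\sqrt{L/n}$ with $C'$ large, and Theorem 3.1 applies.

Conversely, fix any $C'$ and take $\kappa=C'\sqrt{L/n}$. Since $s\to\infty$, eventually $\kappa\le c_0\eta$. Also $n\kappa^2\to\infty$, and $\kappa^2r_M\to\infty$ when $\nu<2$. If (3.3) fails, then $\kappa^2\min(n,r)$ is unbounded, and so is $\kappa^2\mathcal R(\kappa)$. ∎

## C Proofs of useful lemmas

### C.1 Proof of Lemma A.2

Integrating the derivative of the check loss gives

$$
Q_i(d)=\mathbb E\int_0^{\tilde X_i^\top d}\{F_i(b_\ell+y\mid X_i)-\tau_\ell\}\,dy.
$$

The upper bound in (A.1) follows from $f_i\le M$. The density is at least $1/(2M)$ within distance $1/(2M^2)$ of $b_\ell$. Hence the integral is at least $c\min(|\tilde X_i^\top d|^2,|\tilde X_i^\top d|)$. Assumption A and the Paley–Zygmund inequality give $\mathbb P(|\tilde X_i^\top d|\ge c\|d\|_2)\ge c$, which proves the lower bound.

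Let $\hat Q$ be the empirical excess loss on a pilot block, and let $\bar Q$ be its expectation. For fixed $R>0$, put $\Omega=\sup_{\|d\|_1\le R}|\hat Q(d)-\bar Q(d)|$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality for 1-Lipschitz functions (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $x>0$,

$$
\mathbb Ee^{x\Omega}\le\mathbb E\exp\Big(4xR\Big\|\frac1{n_0}\sum_i\sigma_i\tilde X_i\Big\|_\infty\Big)\le2(p+1)e^{Cx^2R^2/n}.
$$

For large $C_\lambda$, it follows that $\Omega\le\lambda_0R/2$ with probability at least $1-p^{-3}$.

The true parameter has at most $s+1$ nonzero entries. On the last event, a displacement with $\|d\|_1=R$ therefore increases the penalized objective by at least

$$
\bar Q(d)-2\lambda_0\sqrt{s+1}\,\|d\|_2+\lambda_0R/2\ge\lambda_0R/2-C\lambda_0^2s.
$$

Here we used (A.1) and $\lambda_0\sqrt s\to0$. The right side is positive when $R$ is a sufficiently large multiple of $\lambda_0s$. By convexity, the error $\hat d$ of every minimizer satisfies $\|\hat d\|_1\le R\le C\sqrt s\,\eta$. Optimality then gives $\bar Q(\hat d)\le3\lambda_0R/2\le C\eta^2$. Finally, (A.1) yields $\|\hat d\|_2\le C\eta$. ∎

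### C.2 Proof of Lemma A.3

All expectations are conditional on the pilot data. In this proof, $c$ and $C$ do not depend on $\zeta$ or $C_2$.

Since $\hat D<C_1\eta$, we have $\|\Delta\|_2\le C\eta$ and $\|\Delta\|_1\le C\sqrt s\,\eta$. Thus, on either side of the change point,

$$
\|\beta-\hat\beta\|_2\le C\eta,\qquad \|\beta-\hat\beta\|_1\le C\sqrt s\,\eta,\qquad \max_{\ell\le J}|b_\ell-\hat b_\ell|\le C\eta.\tag{C.1}
$$

Let $\theta$ be the true counterpart of $\hat\theta$, and put $d=\theta-\hat\theta$ and $\bar A_h=\mathbb E\hat A_h$. We first establish three facts for every block $B_h$ and every fixed unit vector $v$:

- **(a)** $c\le v^\top\bar A_hv\le C$.
- **(b)** For each coordinate $j'$, $|\{(\hat A_h-\bar A_h)v\}_{j'}|\le h^2\Lambda_{j'}$ with probability at least $1-2p^{-5}$.
- **(c)** $|v^\top(\hat g_h-\bar A_hd)|\le Ch^3\zeta\kappa$ with probability at least $1-2e^{-ht}$.

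We use $|B_h|\ge m/(4h^2)$. Also, $m\ge C_2r_X$ and $\kappa<C_0\eta$ imply $m\ge mw\ge L$ for large $C_2$. The time index is omitted in the moment calculations.

**Step 1: The quantile score.** Put

$$
U_\ell=V_\ell^\top d,\qquad N_\ell=\mathbf 1\{|\epsilon-b_\ell+U_\ell|\le w\},\qquad \sigma_\ell^2=\sum_{j'\le p}v_{j'}^2+Jv_{p+\ell}^2.
$$

Then $\sum_\ell\sigma_\ell^2=J$. By Assumption A and (C.1),

$$
\|U_\ell\|_{\psi_2}\le C\eta,\qquad \|V_\ell^\top v\|_{\psi_2}\le C\sigma_\ell,\qquad \mathbb E(V_\ell^\top v)^2\ge\sigma_\ell^2/M.
$$

The Lipschitz condition gives

$$
\Big|\frac{\mathbb E(N_\ell\mid X)}{2w}-f(b_\ell\mid X)\Big|\le M(w+|U_\ell|),
$$

$$
|\tau_\ell-F(b_\ell-U_\ell\mid X)-f(b_\ell\mid X)U_\ell|\le MU_\ell^2.
$$

The first inequality and $f\le M$ yield $M^{-2}-C(w+\eta)\le v^\top(\mathbb EA)v\le C$. Since $\eta\le w\le\zeta C_0$, (a) follows for small $\zeta$. The two inequalities together yield

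$$
|v^\top\{\mathbb Eg-(\mathbb EA)d\}|\le C\eta(w+\eta)\le C\zeta\kappa.
$$

Moreover, $\|v^\top g\|_{\psi_2}\le CJ^{-1}\sum_\ell\sigma_\ell\le C$. Lemma A.1 with $x=ht$ now proves (c), since $m\ge t/(\zeta\kappa)^2$ for large $C_2$.

For (b), the selected quantiles are at least $1/(8MJ)$ apart. If $N_\ell=1$, then by (C.1) and (A.2), $b_\ell$ is within $w+C\eta\le C/J$ of $Y-X^\top\hat\beta$. Hence at most $C$ of the $N_\ell$ are nonzero at once. Since $\mathbb E(N_\ell\mid X)\le2Mw$, for $j'\le p$ and $k\ge2$ we have

$$
\mathbb E|(Av)_{j'}|^k\le\frac{C^kw}{(Jw)^k}\sum_\ell\mathbb E|X_{j'}V_\ell^\top v|^k
\le\frac{k!\,C^kw}{(Jw)^k}\sum_\ell\sigma_\ell^k
\le\frac{k!\,C^k}{Jw}\Big(\frac1{\sqrt Jw}\Big)^{k-2}.
$$

For $j'>p$, the same bound holds for $(Av)_{j'}/\sqrt J$, because the corresponding entries of $V_\ell$ are at most $\sqrt J$. Lemma A.1 with $x=5L$ bounds the deviation of a slope coordinate by

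$$
Ch^2\sqrt{\frac L{mJw}}\Big(1+\sqrt{\frac L{mw}}\Big),
$$

and that of an intercept coordinate by $\sqrt J$ times this amount. Since $mw\ge L$, (b) follows for large $C_3$.

**Step 2: The mean score.** Fact (a) follows from Assumption A. Fact (b) follows from Lemma A.1, since $\mathbb E|X_{j'}X^\top v|^k\le k!\,C^k$ and $m\ge L$.

Put $U=X^\top d$. By Assumption C and $|y-\psi_T(y)|\le T^{1-\nu}|y|^\nu$,

$$
|\mathbb E\{\psi_T(\epsilon+U)\mid X\}-U|\le CT^{1-\nu}(1+|U|^\nu).
$$

The bias in (c) is therefore at most $CT^{1-\nu}=C\zeta\kappa$. Also, $|\psi_T(y)|^k\le T^{k-\nu}|y|^\nu$ gives $\mathbb E|v^\top g|^k\le k!\,C^kT^{k-\nu}$. By Lemma A.1, the deviation in (c) is at most

$$
Ch^3\big(\sqrt{T^{2-\nu}t/m}+Tt/m\big).
$$

When this score is used, $m\ge C_2tr_M\ge tT^\nu$ for large $C_2$. The last display is then at most $Ch^3T^{1-\nu}$, which proves (c).

**Step 3: The recursion.** By (a), we can fix $\gamma\le1$ and $\varrho<1$ with $\|I-\gamma\bar A_h\|_{\rm op}\le\varrho$ for all $h$. The vector $v_h$ is independent of the data in $B_h$. We may therefore apply (b) and (c) to $v_h/\|v_h\|_2$, the case $v_h=0$ being trivial. There are at most $p$ blocks and $2p$ coordinates. All the bounds thus hold together with probability at least $1-4e^{-t}-4p^{-3}$.

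On this event, put $y_h=(I-\gamma\bar A_h)v_h$. Each coordinate of the vector thresholded in (2.2) differs from that of $y_h$ by at most its threshold. Consequently,

$$
|v_{h+1,j'}|\le|y_{h,j'}|,\qquad |y_{h,j'}-v_{h+1,j'}|\le2h^2\|v_h\|_2\Lambda_{j'}.
$$

In particular, $\|v_h\|_2\le\varrho^{h-1}$. Sum the identities $v_h-v_{h+1}=\gamma\bar A_hv_h+(y_h-v_{h+1})$ over $h$, and use $v_1^\top d=\beta_j-\hat\beta_j$. This gives

$$
\tilde\beta_j(I,t)-\beta_j=\gamma\sum_{h=1}^Hv_h^\top(\hat g_h-\bar A_hd)-\sum_{h=1}^H(y_h-v_{h+1})^\top d-v_{H+1}^\top d.\tag{C.2}
$$

The first term is at most $C\zeta\kappa$ in absolute value, because $\sum_hh^3\varrho^{h-1}<\infty$. The last is at most $C\varrho^H\le Cm^{-1/2}\le C\zeta\kappa$. By (C.1) and (A.2), the middle term is at most

$$
C\sum_{j'}\Lambda_{j'}|d_{j'}|\le C\lambda\eta(\sqrt s+J)\le C\lambda\eta\sqrt s.
$$

For the quantile score, $1/(Jw)\le2+2/(Kw)$, so

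$$
\lambda^2\eta^2s\le2C_3^2\kappa^2\,\frac{r_X+r_Q/\zeta}{m}.
$$

When that score is used, $m\ge C_2(r_X+r_Q)$. For the mean score, $\lambda^2\eta^2s=C_3^2\kappa^2r_X/m$. In both cases, $\lambda\eta\sqrt s\le\zeta\kappa$ for large $C_2$.

Thus (C.2) is at most $C\zeta\kappa$ in absolute value. Choosing $\zeta$ so that $C\zeta\le1/16$, and then $C_2$ sufficiently large, completes the proof. ∎

### C.3 Proof of Lemma A.4

Write the density of $\mu_i$ with respect to $\mu_i'\otimes N(0,1)$ as $1+h_i(\xi,y,W)$. Since $\mu_i'$ is the marginal of $\mu_i$, the function $h_i(\xi,y,\cdot)$ has Gaussian mean zero for almost every $(\xi,y)$.

Let $W,W'$ be jointly standard normal with correlation $\varrho\in[0,1]$. If a centered function $h$ has coefficients $\alpha_k$ in the orthonormal Hermite basis, then

$$
0\le\mathbb E[h(W)h(W')]=\sum_{k\ge1}\alpha_k^2\varrho^k\le\varrho\,\mathbb Eh(W)^2.
$$

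Applying this conditionally on $(\xi_i,Y_i)$ gives

$$
\mathbb E_0\Big[\frac{dP_u}{dP_0}\frac{dP_{u'}}{dP_0}\Big]\le\prod_i(1+u^\top u'\,\chi_i^2)\le\exp\big(u^\top u'\,sL/12\big).
$$

For independent uniform $u,u'$, we have $u^\top u'=O/(s-1)$, where $O$ is binomial with $s-1$ trials and success probability at most $2s/p$. Since $s\le2(s-1)$ and $s\le p^{1/3}$,

$$
1+\chi^2(\bar P\,\|\,P_0)\le\mathbb Ep^{O/6}\le\exp(2s^2p^{-5/6})\le\exp(2p^{-1/6})\to1.
$$

Hence $\mathrm{TV}(P_0,\bar P)\to0$. ∎
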